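# Consistent Local Clustering with Almost-Linear Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local graph clustering (LGC) returns a cluster around a seed node after reading a small part of the graph. The answer depends on the seed. Two members of one cluster usually receive different clusters, so the answers do not form a clustering. Local algorithms that do answer according to one global partition are called partition oracles. The known ones have exponential cost on general graphs, and a cost of high polynomial degree even on planar graphs.

We show that consistency requires almost no extra exploration. Our algorithm COLA defines a random partition of any graph into singletons and clusters of volume $O(k)$, and lists the cluster of any seed with $k^{1+o(1)}$ expected probes. If some partition into clusters of volume at most $k$ cuts a fraction $\phi$ of the edges, COLA cuts an expected fraction $k^{o(1)}\sqrt\phi$. On bounded-degree planar and minor-free graphs, it is a partition oracle with $\epsilon^{-2-o(1)}$ probes, and the exponent $2$ is optimal. The main ingredients are (i) a rule under which a second diffusion reveals every competing cluster, (ii) a time-reversal lemma that controls the nodes left unclaimed, and (iii) a three-step query scheme without recursion.

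## I. Introduction

Canonical LGC algorithms [2]–[4] spread mass from a seed by random walks and select a cluster from the nodes that receive the most. For a target set of volume $k$ and conductance $\phi$, they reach conductance about $\sqrt\phi$ at a cost roughly linear in $k$. The ranking is made from the seed's side alone. Zheng, Yang and Xu [1] address this bias with the *bidirectional diffusion distribution*, an affinity that treats the seed and the target alike. Their algorithm LACA diffuses from the seed, reweights the result by node attributes, and diffuses again.

A symmetric affinity does not make the clusters symmetric, since two nodes of high affinity can have different top-ranked sets. To remove the bias completely, every member of a cluster must return that same cluster. Local queries would then give access to one global clustering, and separate processes could issue them without communicating. We ask whether this is possible at the cost of ordinary LGC.

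Consistent algorithms have been studied in property testing under the name *partition oracles* [5]. On general graphs, their cost is at least exponential in the cluster size. Consider minor-free graphs with $n$ nodes and maximum degree $\Delta$, where the goal is to cut at most $\epsilon\Delta n$ edges. There the cost fell from exponential [5] to quasi-polynomial [6], and then to a polynomial of large degree in $\Delta/\epsilon$ [7], [8]. Yet clusters of $O(\epsilon^{-2})$ nodes suffice for constant $\Delta$.

We propose COLA (COnsistent Local Algorithm), which closes this gap up to a subpolynomial factor. Its only parameter is a volume scale $k$. With $\Gamma=2^{O(\sqrt{\log k})}$, we prove the following.

- On **every graph**, COLA is always consistent, and it lists the whole cluster of any seed with $O(k\Gamma)$ expected probes (Theorem V.2).
- It satisfies a Cheeger-type bound $O(\Gamma\sqrt\phi)$ on the fraction of cut edges, both globally and at every set of volume at most $k$ (Theorem V.3 and Corollary V.4).
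- On **minor-free graphs**, it is a partition oracle with $\epsilon^{-2-o(1)}$ probes, while $\Omega(\epsilon^{-2})$ are necessary (Theorem V.5). This determines the query exponent of partition oracles.

As consequences, planarity is testable with $\epsilon^{-3-o(1)}$ probes, and global objectives that combine cuts with attribute variance can be optimized locally up to an additive error. COLA keeps the two-diffusion pattern of LACA, but uses the second diffusion to find every cluster that competes with the seed's.

## II. Problem Formulation

### A. Notations and Terminology

Let $G=(V,E)$ be a finite simple undirected graph with $n$ nodes and $m$ edges. Isolated nodes are singleton clusters, so we assume there are none. Let $d(v)$ be the degree of $v$, $D$ the degree matrix, and $L$ the combinatorial Laplacian. A set $S$ has volume $\mathsf{vol}(S)=\sum_{v\in S}d(v)$, edge boundary $\partial S$, and conductance $|\partial S|/\mathsf{vol}(S)$. We write $x_+=\max(x,0)$. For a scalar- or vector-valued function $\Psi$ on $V$, its *energy* and *mass* are
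$$\mathcal E(\Psi)=\sum_{uv\in E}\|\Psi(u)-\Psi(v)\|^2,\qquad \mathcal M(\Psi)=\sum_{v\in V}d(v)\|\Psi(v)\|^2 .$$

A *$\mu$-walk* moves to a uniform neighbor at rate $1$ and stops at rate $\mu$. Its node sequence is the random walk with restart (RWR) of [1] with $\alpha=1/(1+\mu)$. For $U\subseteq V$, let
$$\pi^U_\mu=\mu\big((\mu D+L)_{U,U}\big)^{-1},\qquad \sigma^U_\mu(v)=\sum_u d(u)\,\pi^U_\mu(v,u),$$
where $\pi^U_\mu$ is extended by zeros. This matrix is symmetric and nonnegative. The number $d(u)\pi^U_\mu(v,u)$ is the probability that a $\mu$-walk from $v$ stays in $U$ and stops at $u$. Thus $\sigma^U_\mu(v)$ is the probability of staying in $U$, and it is nondecreasing in both $U$ and $\mu$. We write $\pi_\mu=\pi^V_\mu$.

**Table I. Frequently used notations.**

| Notation | Description |
|---|---|
| $\pi^U_\mu,\ \sigma^U_\mu$ | Degree-normalized RWR score in $U$; staying probability |
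| $\mathcal E,\ \mathcal M$ | Energy and mass |
| $\mathsf{cap}_\mu(B)$ | Capacity of $B$, Eq. (1) |
| $\mu_i,\ \kappa_j$ | Stopping rates and volume scales, Eq. (3) |
| $\Gamma$ | $2^{C\sqrt{\log_2 k}}$ for a large absolute constant $C$ |

### B. Sparse Embeddings

We measure quality against a relaxation of clustering. A map $\Psi$ from $V$ to a Euclidean space is a *$k$-sparse embedding of $S$* if $\|\Psi(v)\|\ge1$ for all $v\in S$ and every coordinate of $\Psi$ has support of volume at most $k$.

If $\mathsf{vol}(S)\le k$, the indicator of $S$ is an example. The cluster indicators of a partition into sets of volume at most $k$ give an example with $S=V$. Smooth embeddings can have much smaller energy than indicators, which matters on planar graphs.

### C. Problem Statement

A *probe* returns the degree or the $i$-th neighbor of a known node. An algorithm starts from a seed $v_s$ and learns other nodes only by probes. All queries share a random string, indexed by node names.

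The algorithm is *consistent* if each random string determines a partition of $V$ such that every seed returns its own part. For $S\subseteq V$, let $\mathsf{sep}(S)$ count the ordered adjacent pairs $(u,v)$ with $u\in S$ that lie in different parts. We want few probes and small $\mathbb E[\mathsf{sep}(S)]$. Note that $\mathsf{sep}(V)/2m$ is both the fraction of cut edges and the mean conductance of the cluster returned by a seed drawn proportionally to degree.

## III. Solution Overview

### A. Problem Transformation

Let random centers explore regions and *claim* some nodes in them. Fix an order on the claims, and give each node to the first claim containing it. This defines a partition. To list one of its clusters, we must find every earlier claim that meets it. A claim could meet about $k$ others in one node each, and finding each of them could cost $k$ probes.

We therefore let a center claim $v$ only if the walk from $v$ (i) is likely to stay in the center's region and (ii) spreads over a substantial part of it. If two centers claim $v$, one walk is likely to stay in both regions. By (ii), the regions then have a large intersection, which a single diffusion detects.

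This rule leaves some nodes unclaimed, for example those on a bridge between two regions. We offer them to claims built from shorter walks. Such claims cut more edges per node, so the set of remaining nodes must shrink quickly. We prove that it does by tracking its capacity. Every claim is computed in the original graph, independently of the others, so the costs of different scales add rather than multiply.

### B. A Three-Step Framework

Step 1 diffuses from the seed to find the first claim containing it. Step 2 diffuses from the region of that claim to find all competing centers. Step 3 removes the earlier claims. Section IV develops the diffusion tools, and Section V assembles them. All missing proofs are in the Appendix.

## IV. RWR-based Diffusion, Traps and Capacity

### A. The ExcessDiffuse Approach

Algorithm 1 is the push method of [3], changed as in [10] so that a pushed node retains some residual. This makes the explored volume independent of $\mu$, as for $\ell_1$-regularized PageRank [11].

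> **Algorithm 1: ExcessDiffuse$(f,\mu,\varepsilon)$**
> 1. Set $r\gets f$ and $q\gets0$.
> 2. While some $u$ has $r(u)\ge\varepsilon d(u)$, choose one by a fixed rule and do:
>    - $\delta\gets r(u)-\varepsilon d(u)/2$ and $r(u)\gets r(u)-\delta$;
>    - add $\frac{\mu\delta}{(1+\mu)d(u)}$ to $q(u)$;
>    - add $\frac{\delta}{(1+\mu)d(u)}$ to $r(v)$ for each neighbor $v$ of $u$.
> 3. Return $q$.

**Lemma IV.1.** For $f\ge0$ and $0<\mu\le1$, the output satisfies
$$0\le\sum_u f(u)\pi_\mu(u,v)-q(v)\le\varepsilon\quad\forall v,\qquad \mathsf{vol}(\mathsf{supp}\,q)\le 2\|f\|_1/\varepsilon .$$
The algorithm uses $O(|\mathsf{supp}f|+\|f\|_1/\varepsilon)$ probes and $O(|\mathsf{supp}f|+\|f\|_1/(\mu\varepsilon))$ arithmetic operations.

### B. Traps

A node $v$ is *$(\mu,\kappa)$-trapped* if $\sigma^W_\mu(v)\ge1/2$ for some $W$ with $\mathsf{vol}(W)\le\kappa$. Level sets of RWR scores are nearly the best traps.

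**Lemma IV.2.** Let $W\subseteq V$, $\theta>0$ and $A=\{u:\pi^W_\mu(v,u)>\theta\}$. Then $\mathsf{vol}(A)\le1/\theta$, and
$$\sigma^A_\mu(v)\ \ge\ \sum_u d(u)\big(\pi^W_\mu(v,u)-\theta\big)_+\ \ge\ \sigma^W_\mu(v)-\theta\,\mathsf{vol}(W).$$

### C. Capacity and Time Reversal

The *capacity* of $B\subseteq V$ is
$$\mathsf{cap}_\mu(B)=\mu\sum_w d(w)\Pr[\text{a $\mu$-walk from $w$ visits }B]=\min_{\chi\ge1\text{ on }B}\big(\mathcal E(\chi)+\mu\mathcal M(\chi)\big).\tag{1}$$
The equality is the Dirichlet principle. The visiting probability $h$ equals $1$ on $B$, and $(\mu D+L)h$ is nonnegative on $B$ and zero elsewhere. So $h$ is the minimizer, with value $\mathbf 1^\top(\mu D+L)h$. The two forms show that capacity is monotone and subadditive in $B$, and that for $\Lambda\ge1$,
$$\mu\,\mathsf{vol}(B)\le\mathsf{cap}_\mu(B)\le\mathsf{cap}_{\Lambda\mu}(B)\le\Lambda\,\mathsf{cap}_\mu(B).\tag{2}$$

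**Lemma IV.3.** Let $\Psi$ be a $k$-sparse embedding of $S$. For every $\mu>0$, the set $B$ of nodes of $S$ that are not $(\mu,k)$-trapped satisfies $\mathsf{cap}_\mu(B)\le4\mathcal E(\Psi)$.

The next lemma is the core of the analysis. By Eq. (2), shortening walks by a factor $\Lambda$ can multiply capacity by $\Lambda$. If it multiplies the capacity of a trapped set by more than $500$, some node of the set is covered by the endpoint of its own walk.

**Lemma IV.4.** Let $\Lambda\ge1$ and $\mu'=\Lambda\mu$. For each node $c$, fix a set $U_c\supseteq\{u:\pi_{\mu'}(c,u)>1/(\Lambda\kappa)\}$. Say that $c$ *covers* $v$ if $\sigma^{U_c}_{\mu'}(v)\ge0.9$. Suppose that every node of $B$ is $(\mu,\kappa)$-trapped and that
$$\mathsf{cap}_{\mu'}(B)>500\,\mathsf{cap}_\mu(B).$$
Then for some $v\in B$, the endpoint of a $\mu'$-walk from $v$ covers $v$ with probability at least $0.9$.

## V. The COLA Approach

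### A. Construction of Claims

Fix $k\ge2$, and set $\Lambda=2^{18}$ and $R=2^{\lceil\sqrt{\log_2k}\rceil}$. Let $I$ and $J$ be the least integers with $\Lambda^I\ge k^2$ and $R^J>k$. Then $I=O(\log k)$ and $J=O(\sqrt{\log k})$. Define
$$\mu_i=\Lambda^{i-I}\ \ (0\le i\le I),\qquad \kappa_j=k/R^j\ \ (0\le j\le J),\qquad \theta_j=\frac1{\Lambda\kappa_j}.\tag{3}$$

Consider triples $\tau=(i,j,c)$ with *level* $1\le i\le I$, index $0\le j<J$ and *center* $c\in V$, ordered lexicographically. The shared randomness makes $\tau$ *active* with probability $\min(1,\rho_jd(c))$, where $\rho_j=5\ln k/\kappa_{j+1}$. It also supplies a threshold $t_\tau$ uniform in $[0,0.05]$. All these choices are independent. Only active triples make claims.

> **Algorithm 2: Claim$(\tau)$, for $\tau=(i,j,c)$**
> 1. $q\gets$ ExcessDiffuse$(\mathbf 1_c,\mu_i,\theta_j/2)$ and $U_\tau\gets\{u:q(u)>\theta_j/2\}$.
> 2. Compute $\sigma_\tau=\sigma^{U_\tau}_{\mu_i}$ and $\beta_\tau(v)=\sum_u d(u)\big(\pi^{U_\tau}_{\mu_i}(v,u)-1/\kappa_{j+1}\big)_+$.
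> 3. Return $Q_\tau=\{v:\ \sigma_\tau(v)\ge0.9-t_\tau\ \text{ and }\ \beta_\tau(v)\le0.5+t_\tau\}$.

The *region* $U_\tau$ is deterministic and contains the claim $Q_\tau$. By Lemma IV.1,
$$\{u:\pi_{\mu_i}(c,u)>\theta_j\}\subseteq U_\tau\subseteq\{u:\pi_{\mu_i}(c,u)>\theta_j/2\}.\tag{4}$$
Hence $\mathsf{vol}(U_\tau)\le2\Lambda\kappa_j$. Line 1 uses $O(\kappa_j)$ probes, and the other lines use none.

**Lemma V.1.** Let $\tau=(i,j,c)$ and $\tau'=(i',j',c')$. If $Q_\tau\cap Q_{\tau'}\ne\emptyset$, then
$$\sum_{u\in U_\tau}d(u)\,\pi_{\mu_{i'}}(u,c')\ >\ \varepsilon_\tau:=\frac{\kappa_j}{20\Lambda Rk}.$$

### B. Complete Algorithm and Analysis

> **Algorithm 3: COLA$(v_s)$**
> 1. *Find the first claim.* Let $N_0$ be the union, over $1\le i\le I$, of the supports of ExcessDiffuse$(\mathbf 1_{v_s},\mu_i,1/(2\Lambda k))$. Compute all claims with centers in $N_0$. Let $Q_\tau$ be the first that contains $v_s$. If there is none, return $\{v_s\}$.
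> 2. *Find its competitors.* Let $N_\tau$ be the union, over $1\le i\le I$, of the supports of ExcessDiffuse$(D\mathbf 1_{U_\tau},\mu_i,\varepsilon_\tau)$. Compute all claims with centers in $N_\tau$.
> 3. *Remove earlier claims.* Delete from $Q_\tau$ all computed claims that precede it. Return the connected component of $v_s$ in what remains.

**Theorem V.2 (consistency and locality).** On every graph, COLA is consistent. Each cluster is connected, and is a singleton or has volume at most $2\Lambda k$. For every seed and every $x\ge1$, a query uses at most $xk\Gamma$ probes with probability at least $1-e^{-x}$. Its expected number of arithmetic operations is at most $k^3\Gamma$.

**Theorem V.3 (quality).** For every $S\subseteq V$, every $k$-sparse embedding $\Psi$ of $S$, and every $\mu\in[k^{-2},1]$,
$$\mathbb E[\mathsf{sep}(S)]\le\Gamma\cdot\frac{\mathcal E(\Psi)+\mu\mathcal M(\Psi)}{\sqrt\mu}.$$

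The algorithm knows none of $S$, $\Psi$ and $\mu$. Taking indicator embeddings and $\mu=\phi$ gives the following.

**Corollary V.4.** Let $\phi\in[k^{-2},1]$.

1. If some partition into sets of volume at most $k$ cuts at most $\phi m$ edges, COLA cuts at most $2\Gamma\sqrt\phi\,m$ edges in expectation.
2. If $\mathsf{vol}(S)\le k$ and $S$ has conductance at most $\phi$, then $\mathbb E[\mathsf{sep}(S)]\le2\Gamma\sqrt\phi\,\mathsf{vol}(S)$, whatever the rest of the graph is.

### C. Theoretical Connection to Partition Oracles

On bounded-degree planar graphs, separators give $\phi=O(k^{-1/2})$, so Corollary V.4 would require $k\approx\epsilon^{-4}$. A smooth embedding in Theorem V.3 avoids this square-root loss.

**Theorem V.5.** Fix $h$. For $0<\epsilon\le1/2$, there is $k=\epsilon^{-2}2^{O_h(\sqrt{\log(1/\epsilon)})}$ such that, on every $K_h$-minor-free graph of maximum degree $\Delta$, COLA cuts at most $\epsilon\Delta n$ edges in expectation. Every query uses $\epsilon^{-2-o(1)}$ expected probes, independently of $n$ and $\Delta$.

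Conversely, consider a partition of the $N\times N$ grid, $N\ge1/\epsilon$, that cuts at most $\epsilon\Delta n$ edges. At least half of the nodes lie in clusters of size at least $(6\epsilon)^{-2}$, so listing their clusters requires $\Omega(\epsilon^{-2})$ probes.

**Table II. Partition oracles for minor-free graphs.**

| Method | Probes per query |
|---|---|
| Hassidim, Kelner, Nguyen, Onak [5] | $\Delta^{\mathrm{poly}(1/\epsilon)}$ |
| Levi, Ron [6] | $(\Delta/\epsilon)^{O(\log(1/\epsilon))}$ |
| Kumar, Seshadhri, Stolman [7]; also [8] | $\mathrm{poly}(\Delta/\epsilon)$ |
| COLA | $\epsilon^{-2-o(1)}$ |
| Lower bound | $\Omega(\epsilon^{-2})$ |

The reduction of [5] now gives a tester. As usual, the tester may sample uniform nodes, and a graph is $\epsilon$-far from a property if more than $\epsilon\Delta n$ edge changes are needed to satisfy it.

**Corollary V.6.** Planarity, and every minor-closed property that is closed under disjoint unions, is testable with two-sided error using $\epsilon^{-3-o(1)}$ probes.

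### D. Attributed Graphs

Clusters in [1] are assessed by, among other measures, their conductance and the within-cluster sum of squares (WCSS) of their attributes. Let $w(C)\ge0$ be any cost determined by the attributes in $C$, with $w(C\cup C')\ge w(C)+w(C')$ for disjoint sets. Any nonnegative multiple of the WCSS qualifies. Define the cost of a partition as its number of cut edges plus $\sum_Cw(C)$.

**Corollary V.7.** There is a consistent algorithm with $O(k\Gamma)$ expected probes and $O(k)$ attribute reads that has the following property. Let $\mathcal Y$ be any partition into sets of volume at most $k$ that cuts at most $\phi m$ edges, where $\phi\in[k^{-2},1]$. Then the output clusters have volume at most $k$, and their expected cost is at most
$$\mathrm{cost}(\mathcal Y)+2\Gamma\sqrt\phi\,m .$$

This algorithm optimizes exactly inside each COLA cluster, which may take time exponential in $k$. An $a$-approximate solver can be used instead, at the price of multiplying $\mathrm{cost}(\mathcal Y)$ by $a$.

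## VI. Related Work

### A. Local Graph Clustering

Diffusion-based LGC includes truncated walks [2], PageRank [3] and evolving sets [4]. Recent work accelerates the PageRank primitive [16]. Attributes have been incorporated through edge weights [15] and through bidirectional diffusion [1]. These methods treat each seed separately and do not make different answers agree. Spectral clustering oracles [18], [19] give consistent labels, but they assume that the clusters are expanders and use preprocessing whose cost grows with $n$.

### B. Partition Oracles

Partition oracles were introduced in [5], following the proof that minor-closed properties are testable [20]. Polynomial cost was first obtained for bounded treewidth [17]. The general oracle of [5] has no $k$-dependent loss in the cut, so it also applies when $\phi$ is too large for Corollary V.4.

The closest work is that of Kumar, Seshadhri and Stolman, who gave polynomial testers [9] and oracles [7] for minor-closed classes. Their oracle already uses truncated diffusions from random centers, and uses reversibility to locate the centers. Ordered claims with random thresholds come from metric partitioning [14]. The energy identity in our proofs is the classical ground-state transform, and the geometric input for minor-free graphs is due to Kelner, Lee, Price and Teng [12]. The new elements here are the claiming rule, Lemma IV.4, and the capacity induction.

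## VII. Conclusion

COLA makes local clustering independent of the seed while exploring an almost-linear volume, and it attains the optimal query exponent for partition oracles on minor-free graphs. The result is theoretical. Its constants are large, its running time is $k^{3+o(1)}$, and Corollary V.4 is informative only for $\phi\ll\Gamma^{-2}$, which excludes the high-conductance datasets of [1]. It remains open to obtain almost-linear running time, and to replace $\Gamma$ by a polylogarithm.

## Appendix: Theoretical Proofs

For real functions $\chi,y$ on $V$, expanding edge by edge gives
$$\mathcal E(\chi y)=\sum_v\chi(v)^2y(v)(Ly)(v)+\sum_{uv\in E}y(u)y(v)\big(\chi(u)-\chi(v)\big)^2.\tag{5}$$

### 1) Proof of Lemma IV.1

A push adds some $x$ to $q(u)$ and subtracts $(x/\mu)(\mu D+L)\mathbf 1_u$ from $r$. Hence $q+\pi_\mu r=\pi_\mu f$ throughout. At termination, $0\le r\le\varepsilon D\mathbf 1$. Since $\pi_\mu D\mathbf 1=\mathbf 1$, the error bound follows.

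A push at $u$ costs $O(d(u))$ operations and lowers $\|r\|_1$ by $\mu\delta/(1+\mu)\ge\mu\varepsilon d(u)/4$. This proves termination and the operation bound. Once pushed, $u$ always has residual at least $\varepsilon d(u)/2$, so the pushed nodes have volume at most $2\|f\|_1/\varepsilon$. Apart from the degrees on $\mathsf{supp}f$, we probe only the adjacency lists of pushed nodes and the degrees of their neighbors, and we store the answers. ∎

### 2) Proof of Lemma IV.2

The volume bound follows from $\sum_ud(u)\pi^W_\mu(v,u)\le1$. Let $y=(\pi^W_\mu(v,\cdot)-\theta)_+$, which vanishes outside $A$. It equals $\pi^W_\mu(v,\cdot)-\theta$ on $A$ and is at least this function everywhere. Therefore, for $u\in A$,
$$((\mu D+L)y)(u)\le\mu\mathbf 1[u=v].$$
Multiplying by the nonnegative inverse of $(\mu D+L)_{A,A}$ gives $y\le\pi^A_\mu(v,\cdot)$. Summing with weights $d(u)$ proves the first inequality. The second holds because $\pi^W_\mu(v,\cdot)$ is supported on $W$. ∎

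### 3) Proof of Lemma IV.3

Let $W_a$ be the support of the coordinate $\Psi_a$, and let $y_a=1-\sigma^{W_a}_\mu$. Then $0\le y_a\le1$, $y_a>1/2$ on $B$, and $Ly_a=-\mu Dy_a$ on $W_a$. By Eq. (5),
$$\mathcal E(\Psi_ay_a)+\mu\mathcal M(\Psi_ay_a)\le\mathcal E(\Psi_a).$$
The function $\chi(v)=2\|(\Psi_a(v)y_a(v))_a\|$ is at least $1$ on $B$. Summing over $a$ and using the triangle inequality gives $\mathcal E(\chi)+\mu\mathcal M(\chi)\le4\mathcal E(\Psi)$. Now apply Eq. (1). ∎

### 4) Proof of Lemma IV.4

Let $\nu$ be the law of a $\mu'$-walk whose start $w$ has weight $d(w)$. It is a finite measure on paths. By reversibility, it is invariant under reversing the path.

Start with the same weights and concatenate $\mu'$-walks, called *segments*, stopping after each with probability $1/\Lambda$. The result is a $\mu$-walk. All expectations below use these starting weights. The degree measure is stationary, so the expected number of segments with a property $P$ is $\Lambda\nu(P)$. The event that the whole walk visits $B$ has weight $H=\mathsf{cap}_\mu(B)/\mu$.

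For each $v\in B$, fix $W_v$ with $\mathsf{vol}(W_v)\le\kappa$ and $\sigma^{W_v}_\mu(v)\ge1/2$. Whenever the walk is at some $v\in B$ and no *epoch* is running, start an epoch that lasts until the walk leaves $W_v$ or stops. Conditionally on the past, each epoch lasts until the walk stops with probability at least $1/2$. So the expected number of epochs is at most $2H$.

Call a segment starting at $c$ *bad* if it visits $B$ and is not contained in $U_c$. There are two kinds of bad segments.

- An epoch starts or ends during the segment. The expected number of these is at most $4H$.
- One epoch runs throughout the segment. Its set $W$ is known when the segment starts, and the segment stays in $W$ but not in $U_c$. Apply Lemma IV.2 at $c$, with rate $\mu'$ and $\theta=1/(\Lambda\kappa)$. Its set $A$ lies in $W\cap U_c$, so this event has conditional probability at most $\theta\,\mathsf{vol}(W)\le1/\Lambda$. The expected number of segments starting after the first visit to $B$ is at most $\Lambda H$. So this kind contributes at most $H$.

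Hence $\nu(\text{bad})\le5H/\Lambda=5\,\mathsf{cap}_\mu(B)/\mu'$.

Suppose a segment from $c$ visits a node of $B$ that $c$ does not cover. From its first such visit, it fails to stay in $U_c$ with probability more than $0.1$, and it is then bad. Therefore
$$\nu(\text{visits a node of $B$ not covered by its start})\le\frac{50\,\mathsf{cap}_\mu(B)}{\mu'}<0.1\,\nu(\text{visits }B),$$
because $\nu(\text{visits }B)=\mathsf{cap}_{\mu'}(B)/\mu'$.

By time reversal, the same bound holds with "start" replaced by "end". So, conditionally on visiting $B$, the first visited node $v\in B$ is covered by the end with probability more than $0.9$. Given $v$, the rest of the segment is a fresh $\mu'$-walk from $v$. Some $v$ attains at least the average. ∎

### 5) Proof of Lemma V.1

Let $v\in Q_\tau\cap Q_{\tau'}$ and $X=U_\tau\cap U_{\tau'}$. Let $\tau^*=(i^*,j^*,c^*)$ be a triple of larger level among the two. Staying probabilities are nondecreasing in the rate. So a $\mu_{i^*}$-walk from $v$ stays in each region with probability at least $0.85$, and in $X$ with probability at least $0.7$. Thus
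$$0.7\le\sum_{u\in X}d(u)\,\pi^{U_{\tau^*}}_{\mu_{i^*}}(v,u)\le\beta_{\tau^*}(v)+\frac{\mathsf{vol}(X)}{\kappa_{j^*+1}}\le0.55+\frac{\mathsf{vol}(X)}{\kappa_{j^*+1}}.$$
It follows that $\mathsf{vol}(X)\ge0.15\min(\kappa_j,\kappa_{j'})/R$. By Eq. (4) and symmetry, $\pi_{\mu_{i'}}(u,c')>1/(2\Lambda\kappa_{j'})$ for $u\in X$. The sum in the lemma is therefore at least
$$\frac{0.075\min(\kappa_j/\kappa_{j'},1)}{\Lambda R}\ge\frac{0.075\,\kappa_j}{\Lambda Rk}>\varepsilon_\tau.\qquad∎$$

### 6) Proof of Theorem V.2

Assign each node to the first claim containing it, make unclaimed nodes singletons, and split the classes into connected components. This partition does not depend on any seed, and Eq. (4) gives the volume bound.

If $v_s\in Q_{(i,j,c)}$, then $\pi_{\mu_i}(v_s,c)>1/(2\Lambda k)$ by Eq. (4) and symmetry. So $c\in N_0$ by Lemma IV.1, and Step 1 finds the true first claim. By Lemmas V.1 and IV.1, every claim meeting $Q_\tau$ has its center in $N_\tau$. Step 3 therefore returns the part of $v_s$.

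By Lemma IV.1, the sets $N_0$ and $N_\tau$ have volume $O(IRk)$ and cost that many probes to find. Fix one such set. The cost of computing its claims is a sum of independent terms, each at most $bk$ for an absolute constant $b$. Since $\rho_j\kappa_j=5R\ln k$, the mean is at most some $M=O(I^2JR^2k\ln k)$. By a Chernoff bound, the sum exceeds $2M+bkz$ with probability at most $e^{-z}$.

There are $O(I^2Jk)$ triples with centers in $N_0$, and each of their sets $N_\tau$ is deterministic. A union bound with $z=x+O(\ln k)$ proves the probe bound.

Finally, a claim with index $j$ takes $O(\kappa_jk^2+\kappa_j^3)=O(\kappa_jk^2)$ operations, including one matrix inversion. The other diffusions take $O(IRk^3)$. The same estimates, multiplied by $O(k^2)$, bound the operations. ∎

### 7) Proof of Theorem V.3

Write $Z=\mathcal E(\Psi)+\mu\mathcal M(\Psi)$ and $\mathsf{cap}_i=\mathsf{cap}_{\mu_i}$. Taking $\chi=\|\Psi\|$ in Eq. (1) gives
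$$\mu\,\mathsf{vol}(S)\le\mathsf{cap}_\mu(S)\le Z.\tag{6}$$
Let $T_{i,j}$ be the set of $(\mu_i,\kappa_j)$-trapped nodes. Then $T_{i,j}\subseteq T_{i+1,j}$. Also $T_{i,J}=\emptyset$, because $\kappa_J<1$.

**Settled nodes.** By Lemma IV.2 with $W=V$, every $v\notin T_{i,j+1}$ satisfies
$$\sum_ud(u)\big(\pi_{\mu_i}(v,u)-1/\kappa_{j+1}\big)_+<1/2.\tag{7}$$
Call $v$ *settled at level $i$* if, for some $j<J$, we have $v\notin T_{i,j+1}$ and the centers $c$ with $\sigma_{(i,j,c)}(v)\ge0.9$ have volume at least $0.4\kappa_{j+1}$. This property is deterministic.

By Eq. (7), $\beta_{(i,j,c)}(v)<1/2$ for all these centers. So $v$ is claimed at level $i$ as soon as one of these triples is active. This fails with probability at most $\exp(-0.4\rho_j\kappa_{j+1})=k^{-2}$.

Let $B_i$ be the set of nodes of $S$ not settled at any level up to $i$, with $B_0=S$.

**Capacity induction.** Put $a_{i,j}=\mathsf{cap}_i(B_i\setminus T_{i,j})$. Lemma IV.3 gives $a_{i,0}\le4Z$. We claim that, for $i<I$ and $j<J$,
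$$a_{i+1,j+1}\le\Lambda a_{i,j}+500\,a_{i,j+1}.\tag{8}$$

Let $B=(B_{i+1}\cap T_{i,j})\setminus T_{i+1,j+1}$, and suppose that $\mathsf{cap}_{i+1}(B)>500\,\mathsf{cap}_i(B)$. By Eq. (4), Lemma IV.4 applies with rate $\mu_i$, volume $\kappa_j$ and $U_c=U_{(i+1,j,c)}$. It gives $v\in B$ whose set $A$ of covering centers satisfies
$$0.9\le\sum_{c\in A}d(c)\,\pi_{\mu_{i+1}}(v,c)<\frac12+\frac{\mathsf{vol}(A)}{\kappa_{j+1}},$$
where the second inequality uses Eq. (7). Then $v$ is settled at level $i+1$, contradicting $v\in B_{i+1}$.

Since $B\subseteq B_i\setminus T_{i,j+1}$, we conclude that $\mathsf{cap}_{i+1}(B)\le500\,a_{i,j+1}$. Moreover,
$$B_{i+1}\setminus T_{i+1,j+1}\subseteq(B_i\setminus T_{i,j})\cup B.$$
Subadditivity and Eq. (2) now prove Eq. (8).

Let $i_0$ be the largest index with $\mu_{i_0}\le\mu$. It exists because $\mu_0\le k^{-2}$. By Eq. (6), $a_{i_0,j}\le Z$ for all $j$. Induction on $t$ using Eq. (8) yields
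$$a_{i_0+t,j}\le4Z\Lambda^j\,501^t .$$
For $i=i_0+t$, we have $\mathsf{cap}_i(B_i)=a_{i,J}$, $\mathsf{vol}(B_i)\le a_{i,J}/\mu_i$ and $\mu_i\ge\Lambda^{t-1}\mu$. Since $501^2\le\Lambda$,
$$\sqrt{\mathsf{vol}(B_i)\,\mathsf{cap}_i(B_i)}\ \le\ Y:=4\Lambda^{J+1/2}Z/\sqrt\mu.\tag{9}$$
For $i<i_0$, the same bound follows directly from Eqs. (2) and (6).

**Smoothness of claims.** Fix $\tau=(i,j,c)$, and let $y$ be $\sigma_\tau$ or $\beta_\tau$. Then $0\le y\le1$, and $y$ vanishes outside $U_\tau$. We also have
$$(Ly)(v)\le\mu_id(v)\qquad\text{for every }v.$$
Indeed, for any set $A$, the function $y_A=\sum_{u\in A}d(u)\pi^{U_\tau}_{\mu_i}(\cdot,u)$ satisfies this inside $U_\tau$ by definition, and has $Ly_A\le0$ outside. Now $\sigma_\tau=y_V$ and $\beta_\tau=\max_A(y_A-\mathsf{vol}(A)/\kappa_{j+1})$. Adding constants and taking pointwise maxima preserve the inequality.

Let $E_\tau$ be the set of edges with an endpoint in $U_\tau$. For any $\chi$, Eq. (5) gives
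$$\mathcal E(\chi y)\le\mu_i\sum_{v\in U_\tau}d(v)\chi(v)^2+\sum_{uv\in E_\tau}(\chi(u)-\chi(v))^2.$$
Next write
$$\chi(u)(y(u)-y(v))=\big((\chi y)(u)-(\chi y)(v)\big)-y(v)(\chi(u)-\chi(v)).$$
Squaring and summing over ordered adjacent pairs, we obtain
$$\sum_{(u,v)}\chi(u)^2(y(u)-y(v))^2\le4\mu_i\sum_{v\in U_\tau}d(v)\chi(v)^2+8\sum_{uv\in E_\tau}(\chi(u)-\chi(v))^2.\tag{10}$$

Now fix $i$ and $j$, and let $c$ vary. By Eq. (4) and symmetry, every node $v$ satisfies
$$\sum_{c:\ v\in U_{(i,j,c)}}\rho_jd(c)\le2\rho_j/\theta_j=P,\qquad P:=10\Lambda R\ln k.$$
So each edge belongs to sets $E_\tau$ of total weight at most $2P$.

Let $\chi$ attain $\mathsf{cap}_i(B_{i-1})$, and let $y_c$ be the chosen function for the center $c$. Sum Eq. (10) with weights $\rho_jd(c)$ and apply the Cauchy–Schwarz inequality. Since $y_c$ is constant across edges outside $E_\tau$,
$$\sum_c\rho_jd(c)\sum_{(u,v):\,u\in B_{i-1}}|y_c(u)-y_c(v)|\le\sqrt{2P\,\mathsf{vol}(B_{i-1})}\,\sqrt{16P\,\mathsf{cap}_i(B_{i-1})}\le6P\sqrt\Lambda\,Y.\tag{11}$$
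The last step uses Eqs. (2) and (9).

**Counting cut edges.** Splitting classes into components cuts no further edges. Pairs $(u,v)$ with $u\in B_I$ number $\mathsf{vol}(B_I)$, which is at most $Y$ by Eqs. (2) and (9), because $\mu_I=1$.

Any other $u\in S$ is first settled at some level $i(u)$, and is claimed by that level except with probability $k^{-2}$. Suppose it is so claimed and is separated from a neighbor $v$. Then the first claim containing $u$ or $v$ contains exactly one of them. Its level $i$ is at most $i(u)$, so $u\in B_{i-1}$.

Since $t_\tau$ is uniform on an interval of length $0.05$, the triple $\tau=(i,j,c)$ is active and claims exactly one of $u,v$ with probability at most
$$20\rho_jd(c)\big(|\sigma_\tau(u)-\sigma_\tau(v)|+|\beta_\tau(u)-\beta_\tau(v)|\big).$$
Summing with Eq. (11) gives
$$\mathbb E[\mathsf{sep}(S)]\le k^{-2}\mathsf{vol}(S)+Y+240\,IJP\sqrt\Lambda\,Y.$$
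The first term is at most $Z/\sqrt\mu$, by Eq. (6) and $\mu\ge k^{-2}$. Finally, $IJP\Lambda^{J+1}=2^{O(\sqrt{\log k})}$. ∎

### 8) Proof of Theorem V.5

We use two known facts about finite $K_h$-minor-free graphs. First, $m=O_h(n)$. The second is the uniformization theorem of [12], stated here in terms of balls as in [13].

*There is $C_h\ge4$ such that, for every $\varrho\ge1$, there are weights $\omega:V\to[0,\infty)$ with $\sum_v\omega(v)^2\le n$ and the following property. If each edge $uv$ has length $(\omega(u)+\omega(v))/2$, every ball of radius $\varrho$ contains at most $C_h\varrho^2$ nodes.*

We show that, for every $k$,
$$\mathbb E[\mathsf{sep}(V)]=O_h\big(\Gamma\ln^2k\cdot\Delta n/\sqrt k\big).\tag{12}$$
Together with Theorem V.2, this proves the upper bound.

If $k<C_h\Delta^2$, Eq. (12) follows from $m=O_h(n)$. Otherwise, set $r=k/\Delta\ge4$ and $\varrho=\sqrt{r/C_h}\ge\sqrt\Delta$. Let $\delta(u,v)$ be the weighted distance divided by $\varrho$. Define
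$$F_c(v)=\big(r^{-\delta(c,v)}-1/r\big)_+,\qquad F(v)=(F_c(v))_{c\in V},\qquad \Psi(v)=F(v)/\|F(v)\|.$$
Here $\|F(v)\|\ge F_v(v)\ge3/4$. Each coordinate is supported on at most $r$ nodes, so $\Psi$ is a $k$-sparse embedding of $V$, with mass $2m$.

For an edge $uv$, at most $2r$ coordinates of $F(u)-F(v)$ are nonzero. Each of them satisfies
$$|F_c(u)-F_c(v)|\le\delta(u,v)\ln r\cdot\big(F_c(u)+F_c(v)+1/r\big).$$
Since $\sqrt{2r}/r\le1$, it follows that
$$\|F(u)-F(v)\|\le4\,\delta(u,v)\ln r\cdot\max(\|F(u)\|,\|F(v)\|).$$
Normalizing gives $\|\Psi(u)-\Psi(v)\|\le8\,\delta(u,v)\ln r$. Also $\delta(u,v)^2\le(\omega(u)^2+\omega(v)^2)/(2\varrho^2)$. Hence
$$\mathcal E(\Psi)\le32\,\Delta n\ln^2r/\varrho^2.$$
Theorem V.3 with $\mu=\Delta/\varrho^2=C_h\Delta^2/k\in[k^{-2},1]$ proves Eq. (12).

For the converse, a finite set $C\subset\mathbb Z^2$ has at least $4\sqrt{|C|}$ boundary edges. The grid has $\Delta\le4$, and its own boundary in $\mathbb Z^2$ has $4N\le4\epsilon n$ edges. Thus $\sum_C4\sqrt{|C|}\le12\epsilon n$. Equivalently, $\sum_v|C_v|^{-1/2}\le3\epsilon n$, where $C_v$ is the cluster of $v$. By Markov's inequality, $|C_v|\ge(6\epsilon)^{-2}$ for at least half of the nodes. Each probe reveals at most one new node. ∎

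### 9) Proof of Corollary V.6

A nontrivial minor-closed property excludes some $K_h$. Use Theorem V.5 with accuracy $\epsilon/100$, and list the clusters of $O(1/\epsilon)$ uniform nodes. Reject if one of these clusters violates the property, or if the sampled nodes have more than $\epsilon\Delta/2$ cut edges on average.

If $G$ has the property, so does every cluster. With probability at least $0.9$, the mean number of cut edges per node is at most $\epsilon\Delta/5$.

If $G$ is $\epsilon$-far, deleting all cut edges and all edges in violating clusters restores the property. So either the mean number of cut edges per node is at least $\epsilon\Delta$, or violating clusters contain at least $\epsilon n$ nodes.

In each case, Chernoff bounds give the correct answer with probability at least $0.8$. The probe bound of Theorem V.2 holds on all inputs. Aborting at ten times the bound on the expected cost leaves success probability at least $0.7$. ∎

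### 10) Proof of Corollary V.7

List the COLA cluster $C$ of the seed and read its attributes. If $C$ is a singleton, return it. Otherwise, partition $C$ into singletons and sets of volume at most $k$, minimizing the number of cut edges inside $C$ plus the attribute costs. Break ties by node names, and return the part containing the seed. This is consistent. If $\mathcal Y$ exists, every degree is at most $k$, so every output cluster has volume at most $k$.

The restriction of $\mathcal Y$ to $C$ is a feasible choice. By superadditivity of $w$, the costs of these restrictions sum to at most $\mathrm{cost}(\mathcal Y)$. The only remaining cost is the number of edges between COLA clusters, which Corollary V.4 bounds. ∎
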